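# Personalized Assortments Against an Omniscient Seller

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online assortment algorithms are usually compared with a seller who knows the types of future customers but not what each of them will choose. We ask what can be guaranteed against a seller who also knows every customer's realized preferences. For multinomial logit choice, unconstrained assortments, arbitrary sequences of types and large inventories, we determine the optimal competitive ratio for every value of the ratio $\rho$ of the lowest to the highest revenue. It is $2-\sqrt2\approx0.586$ when revenues are equal, and it falls to $0.4569\ldots$ as $\rho\to0$. The optimal algorithm combines booking limits with a target for each customer's purchase probability. Inventory-Balancing does not suffice: over arbitrary revenues, its best penalty function guarantees exactly $(1-e^{-2})/2\approx0.432$. The optimal ratio is unchanged on a larger class of random utility models, which includes independent acceptance with arbitrary rankings and click-based logit.

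## 1 Introduction

A retailer who personalizes assortments lacks two kinds of information. It does not know which customers will come next, and it does not know which products a given customer is willing to buy. Better forecasts address the first gap, and better customer data address the second.

Golrezaei, Nazerzadeh and Rusmevichientong (2014), hereafter GNR, measure the first gap. With large inventories, their Inventory-Balancing algorithm earns a $1-1/e$ fraction of the revenue of a seller who knows all future types, and this fraction is optimal. As they point out in their footnote 2, that seller does not know the customers' realized choices.

We ask what happens if it does. An *omniscient seller* sees in advance which products each customer prefers to leaving, and assigns its inventory accordingly. Its revenue bounds what any amount of forecasting and personalization could deliver at the given prices.

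Some restriction on the choice model is needed. Under general random utility models, the omniscient seller can gain a factor equal to the number of products from a single customer (Gallego and Berbeglia, 2022). We therefore work with the multinomial logit (MNL) model, which GNR use in their experiments, and allow any assortment to be offered.

Our main result is that **the optimal competitive ratio against the omniscient seller, for large inventories, is an explicit function $\Gamma(\rho)$ of the revenue ratio $\rho$, attained by an algorithm that we call Conversion-Targeting.** Table 1 shows the two ends of the range.

| What only the benchmark knows | Equal revenues | Arbitrary revenues |
|---|---|---|
| Future types (GNR) | $1-1/e\approx0.632$ | $1-1/e$ |
| Realized preferences (Proposition 2) | $3/4$ | $1/2$ |
| Both (Theorems 1 and 2) | $2-\sqrt2\approx0.586$ | $0.4569\ldots$ |

Table 1: Optimal competitive ratios under MNL choice, with unconstrained assortments and large inventories.

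**The two losses do not multiply.** Composing the result of GNR with the known factor of two for a single MNL customer gives $(1-1/e)/2\approx0.316$. For equal revenues, offering everything in stock builds a maximal matching and gives $1/2$. We know of no better guarantees that follow directly from earlier work. Theorem 1 improves both, and Theorem 2 shows that no further improvement is possible.

**Inventory-Balancing is not optimal.** Retuning its penalty function raises the guarantee for arbitrary revenues to $(1-e^{-2})/2$, but no higher (Proposition 1).

**The result goes beyond logit.** The same ratio is optimal for random utility models in which adding products never lowers the odds of buying from a given set rather than leaving (Proposition 3).

### 1.1 Literature Review

The model is that of GNR. It builds on online matching (Karp et al., 1990) and the Adwords problem (Mehta et al., 2007). We use the primal-dual method (Buchbinder et al., 2007), and our hard instance extends the triangular instances of this literature. Ma and Simchi-Levi (2020) obtain price-dependent ratios when each product has several prices. Their benchmark also does not see random outcomes, and neither does that of Mehta and Panigrahi (2012) for matching with stochastic rewards.

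The closest work on our benchmark is Gallego and Berbeglia (2022). They introduce the clairvoyant firm for assortment problems without inventories and prove a factor of two for MNL and several other models, using odds ratios as we do in Section 5. Such arguments go back to the threshold rules of Samuel-Cahn (1984); see also Kleinberg and Kleinberg (2018) on delegated search. Goyal et al. (2023) and El Housni and Hennebelle (2026) prove prophet inequalities under MNL choice in which the benchmark sees product parameters or availabilities, but the customer's choice stays random.

Our booking limits are in the spirit of Ball and Queyranne (2009) and of the threat-based policies of El-Yaniv et al. (2001). Implementing a sales vector by nested assortments is standard (Topaloglu, 2013). The constant $2-\sqrt2$ also arises for water-filling in fully online matching (Huang et al., 2019), but we know of no reduction between the two problems.

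**Organization:** Section 2 sets up the model, and Section 3 presents the algorithm and the main results. Section 4 treats known arrival sequences, and Section 5 treats other choice models. The main proofs are in Section 6 and the remaining ones are in Appendix A.

## 2 Preliminaries and Problem Formulation

There are $n$ products. Product $i$ has revenue $r_i\in[\rho,1]$, where $0<\rho\le1$, and an integer inventory $c_i\ge1$. Let $c_{\min}=\min_i c_i$.

Customers $t=1,\dots,T$ arrive in order. The type of customer $t$ is a vector of weights $v^t\in\mathbb R_+^n$. The sequence of types is arbitrary but fixed in advance, and the algorithm learns $v^t$ only in period $t$. It then offers any set of products that are in stock.

Customer $t$ has utility $\ln v_i^t+G_i^t$ for product $i$ and $G_0^t$ for leaving, where all the $G$'s are independent standard Gumbel variables. She picks her best option. Writing $v(S)=\sum_{i\in S}v_i$, she buys $i\in S$ with probability $v_i^t/(1+v^t(S))$.

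Her *acceptable set* $A_t$ consists of the products that she prefers to leaving. For every set $B$,
$$\Pr\{A_t\cap B=\emptyset\}=\frac1{1+v^t(B)}.\tag{1}$$

**Definition 1 (Omniscient Seller).** *The omniscient seller sees $A_1,\dots,A_T$ in advance. It assigns to each customer $t$ at most one product of $A_t$, using product $i$ at most $c_i$ times, so as to maximize revenue. We write $\mathsf{OMN}$ for its expected revenue. An algorithm is $\alpha$-competitive if its expected revenue is at least $\alpha\cdot\mathsf{OMN}$ on every sequence of types.*

The omniscient seller can carry out its assignment by offering singletons. Throughout, a maximum over the empty set is zero.

**Lemma 1 (Revenue Upper Bound).** *In every realization, and for all numbers $w_i\in[0,r_i]$, the omniscient revenue is at most*
$$\sum_i c_i(r_i-w_i)+\sum_t\max_{i\in A_t}w_i.$$

Indeed, for each sale of product $i$, we can charge $r_i-w_i$ to the unit sold and $w_i$ to the buyer.

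## 3 The Conversion-Targeting Algorithm

**Example: Why One Index Per Product Is Not Enough.** Let $\rho<1$. Product 1 has revenue $\rho$ and a very large weight. Product 2 has revenue $1$ and weight $\rho/(1-\rho)$. No assortment earns more than $\rho$, whereas the omniscient seller earns almost $\rho(2-\rho)$. Offering product 1 wipes out the sales of product 2, and hiding it forgoes its own. An index rule takes one of these two extremes, although either product may turn out to be the one left unsold. Our algorithm instead keeps the no-purchase probability away from zero, which protects a share of every product's demand.

We first define the ratio. Fix $\gamma\in\big(0,\frac1{2-\rho}\big)$ and let $\lambda_0=(2-1/\gamma)^+$. Note that $\lambda_0<\min\{\rho,\gamma\}$. Define
$$u(\lambda)=\begin{cases}\rho-\dfrac{\big(\sqrt{1-\lambda/\gamma}-1+\rho\big)^2}{\rho-\lambda},&0\le\lambda<\lambda_0,\\[3mm]\dfrac{(1-\gamma)\lambda}{\gamma(1-\lambda)},&\lambda_0\le\lambda\le\gamma.\end{cases}\tag{2}$$
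The first case is empty when $\gamma\le1/2$.

**Lemma 2.** *The function $u$ is a continuous increasing bijection from $[0,\gamma]$ to $[0,1]$. It satisfies $u(\lambda)\le\lambda$ for $\lambda\le\lambda_0$ and $u(\lambda)\ge\lambda$ for $\lambda\ge\lambda_0$. Let $\Lambda$ be its inverse. For every $r\in[\rho,1]$, we have $\Lambda(r)<r$ and*
$$\gamma\int_0^r\frac{dw}{r-\Lambda(w)}\ \le\ J(\gamma):=\gamma\int_0^\rho\frac{dw}{\rho-\Lambda(w)}.\tag{3}$$
*Moreover, the equation $J(\gamma)=1$ has a solution.*

Let $\Gamma(\rho)$ be a solution. Theorems 1 and 2 are proved for an arbitrary solution. Together they imply that the solution is unique and nondecreasing in $\rho$.

The algorithm uses $\gamma=\Gamma(\rho)$. In period $t$ it chooses a *fee* $\lambda_t\in[0,\gamma)$ and *planned sales* $x_i^t\ge0$. Write $u_t=u(\lambda_t)$. Product $i$ keeps a weighted count of its planned sales,
$$Q_i^t(w)=\sum_{s\le t}\frac{r_i-\lambda_s}{r_i-\min\{w,u_s\}}\,x_i^s,\qquad0\le w<r_i.$$
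Its *booking limit* at fee $\lambda$ is
$$a_i^t(\lambda)=\frac{r_i-u(\lambda)}{r_i-\lambda}\,\Big(\gamma c_i-Q_i^{t-1}(u(\lambda))\Big)^+\quad\text{if }u(\lambda)<r_i,$$
and $a_i^t(\lambda)=0$ otherwise.

By Lemma 2, $u(\lambda)<r_i$ implies $\lambda\le\Lambda(r_i)<r_i$. Hence $a_i^t$ is nonnegative and continuous. As long as $x_i^s\le a_i^s(\lambda_s)$, all terms of $Q_i^t$ are nonnegative, so $Q_i^t(w)$ is nondecreasing in both $t$ and $w$.

> **CONVERSION-TARGETING**
>
> When customer $t$ arrives:
>
> 1. Let $x_i(\lambda)=\min\{a_i^t(\lambda),\,(\gamma-\lambda)v_i^t\}$.
> 2. If $\sum_i x_i(0)\le1-\gamma$, set $\lambda_t=0$. Otherwise choose $\lambda_t\in(0,\gamma)$ such that $\sum_i x_i(\lambda_t)=1-\gamma+\lambda_t$.
> 3. Set $x_i^t=x_i(\lambda_t)$ and $x_0^t=1-\sum_i x_i^t$.
> 4. Let $S(\tau)=\{i:x_i^t>\tau v_i^t\}$. Draw $\tau\in[0,x_0^t]$ with density $1+v^t(S(\tau))$, and offer the products of $S(\tau)$ that are in stock.

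A fee as in Step 2 exists by continuity, since $x_i(\gamma)=0$, and it can be located by bisection. The fee is only an accounting device, and customers pay $r_i$. Step 4 implements the planned sales (Lemma 6).

**Theorem 1 (Competitive Ratio).** *Under MNL choice with unconstrained assortments and revenues in $[\rho,1]$, Conversion-Targeting is $\big(1-\frac1{2\sqrt{c_{\min}}}\big)\Gamma(\rho)$-competitive against the omniscient seller.*

The ratio is easy to evaluate in two cases. For $\rho=1$, the two formulas in (2) coincide and $J(\gamma)=\gamma+\frac{\gamma^2}{2(1-\gamma)}$. Therefore
$$\Gamma(1)=2-\sqrt2.$$
For $\rho<1$ and $\gamma\le1/2$, direct integration gives
$$J(\gamma)=\frac{1-\gamma}{(1-\rho)^2}\ln\frac{1-\gamma}{1-(2-\rho)\gamma}-\frac{\rho\gamma}{1-\rho}.$$
This formula determines $\Gamma(\rho)$ for all $\rho\le0.31$. For example, $\Gamma(1/4)\approx0.491$. The DVD prices in GNR range from \$9 to \$81, and $\Gamma(1/9)\approx0.472$.

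As $\rho\to0$, the right-hand side converges to a function that is increasing on $(0,1/2)$. So $\Gamma(\rho)$ falls to the root $\Gamma_0=0.4569\ldots$ of
$$(1-\gamma)\ln\frac{1-\gamma}{1-2\gamma}=1.$$

### 3.1 A Matching Upper Bound

**Theorem 2 (Optimality).** *Let $\rho\in(0,1]$ and $\eta>0$. There are MNL instances with revenues in $\{\rho,1\}$ and arbitrarily large $c_{\min}$ on which no online algorithm, deterministic or randomized, is $(\Gamma(\rho)+\eta)$-competitive. This holds even if the algorithm knows $T$.*

The construction adds two well-stocked products to a triangular instance. Their weights are chosen so that the online seller gains nothing from them, while the omniscient seller does.

### 3.2 The Limits of Inventory-Balancing

Let $I_i$ be the remaining inventory of product $i$. Inventory-Balancing with penalty function $\Psi$ offers an assortment that maximizes expected revenue when each $r_i$ is replaced by the index $r_i\Psi(I_i/c_i)$.

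**Proposition 1.** *Consider MNL choice with unconstrained assortments and arbitrary positive revenues.*

*(a) Let $\Psi$ be nondecreasing, with $\Psi(0)=0$ and $\Psi(x)>0$ for $x>0$. Then the competitive ratio of Inventory-Balancing against the omniscient seller is at most $(1-e^{-2})/2$, even for arbitrarily large $c_{\min}$.*

*(b) The function $\Psi(x)=\frac{1-e^{-2x}}{1-e^{-2}}$ attains this ratio as $c_{\min}\to\infty$.*

## 4 Known Arrival Sequences

If the algorithm is given the sequence of types, the only advantage left to the omniscient seller is its knowledge of realized preferences.

**Proposition 2.** *Suppose that choice is MNL, assortments are unconstrained, and the sequence of types is known. As $c_{\min}\to\infty$, the optimal competitive ratio against the omniscient seller is $3/4$ for equal revenues and $1/2$ for arbitrary revenues.*

The value $1/2$ is the single-customer bound of Gallego and Berbeglia (2022), carried over to inventories. With equal revenues, the loss is caused entirely by inventories, since otherwise offering every product would match the omniscient seller.

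## 5 Extensions

Now let each type be a distribution over strict rankings of the products and the option of leaving, drawn independently across customers. Let $\phi_B(S)$ be the probability that a customer offered $S$ buys a product in $B$. Let $\phi_0(S)$ be the probability that she leaves.

**Assumption 1 (Monotone Odds).** *For every type, $\phi_0(S)>0$ for all $S$, and*
$$\frac{\phi_B(S)}{\phi_0(S)}\ge\frac{\phi_B(B)}{\phi_0(B)}\qquad\text{whenever }B\subseteq S.$$

MNL satisfies the assumption with equality. Here are two further examples.

- *Independent acceptance.* Products are acceptable independently, each with probability less than one, and are ranked in any way. This covers random consideration sets, and independent utilities with a fixed outside option. The customer buys from $B$ whenever she accepts some product of $B$ and none of $S\setminus B$. This event has probability $\phi_B(B)\phi_0(S)/\phi_0(B)$.

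- *Click-based logit* (Aouad et al., 2025). Products are considered independently, and the choice among them is MNL. Let $V$ and $V'$ be the considered weights in $B$ and in $S\setminus B$. The right-hand odds equal the mean of $V$ when its law is reweighted by $1/(1+V)$. The left-hand odds use the additional factor $\mathbb E\big[\frac{1+V}{1+V+V'}\mid V\big]$. This factor is nondecreasing in $V$, so it can only raise the mean.

**Proposition 3.** *Under Assumption 1, with unconstrained assortments and revenues in $[\rho,1]$, there is an online algorithm with the guarantee of Theorem 1. Hence $\Gamma(\rho)$ is the optimal large-inventory ratio for this class as well.*

The algorithm uses a fixed point in each period. We do not claim that it runs in polynomial time.

## 6 Analysis

Throughout this section, $\gamma$ is a solution of $J(\gamma)=1$.

### 6.1 Proof of Theorem 1

We begin with the inequality that explains the form of (2).

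**Lemma 3.** *Let $\lambda\in[0,\gamma]$ and $u=u(\lambda)$. If $F:[0,1)\to(0,1]$ is nondecreasing and constant on $[0,\rho)$, then*
$$\int_u^1F(y)\,dy\cdot\int_\lambda^1\frac{dy}{F(y)}\ \ge\ 1-\frac\lambda\gamma.$$
*There is such a function $F_\lambda$, also constant on $[\rho,1)$, with $\int_\lambda^1 1/F_\lambda=1$ and $\int_u^1F_\lambda=1-\lambda/\gamma$.*

*Proof.* Suppose first that $\lambda\ge\lambda_0$, so that $u\ge\lambda$. Monotonicity gives $\int_u^1F\ge\frac{1-u}{1-\lambda}\int_\lambda^1F$. By Cauchy–Schwarz, the product is at least $(1-u)(1-\lambda)$, which equals $1-\lambda/\gamma$. Take $F_\lambda\equiv1-\lambda$.

Now suppose that $\lambda<\lambda_0$, so that $u\le\lambda<\rho$. Put $s=\sqrt{1-\lambda/\gamma}$. Then $s>1-\lambda_0>1-\rho$, so (2) says that
$$\sqrt{(\rho-u)(\rho-\lambda)}+1-\rho=s.$$
Let $p$ be the value of $F$ on $[0,\rho)$. By Cauchy–Schwarz,
$$\Big((\rho-u)p+\int_\rho^1F\Big)\Big(\frac{\rho-\lambda}p+\int_\rho^1\frac1F\Big)\ge\Big(\sqrt{(\rho-u)(\rho-\lambda)}+1-\rho\Big)^2=s^2.$$
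Take $F_\lambda=s\sqrt{(\rho-\lambda)/(\rho-u)}$ on $[0,\rho)$ and $F_\lambda=s$ on $[\rho,1)$. $\square$

For a customer with acceptable set $A$ and a set $B$ of products, let $R_B=\max_{i\in A\cap B}r_i$.

**Lemma 4 (One Customer).** *Let $\lambda\in[0,\gamma]$ and $\xi=\gamma-\lambda$. For every $B$,*
$$\gamma\,\mathbb E\big[\max\{u(\lambda),R_B\}\big]\le\lambda(1-\xi)+\xi\sum_{i\in B}v_i(r_i-\lambda)^+.$$

*Proof.* Write $u=u(\lambda)$ and $F(y)=\Pr\{R_B\le y\}$. This function satisfies the hypotheses of Lemma 3. By that lemma and the AM–GM inequality,
$$\gamma\int_u^1F+\xi\int_\lambda^1\frac1F\ \ge\ 2\sqrt{\gamma\xi(1-\lambda/\gamma)}=2\xi.$$
Since $\mathbb E[\max\{u,R_B\}]=1-\int_u^1F$, this rearranges to
$$\gamma\,\mathbb E\big[\max\{u,R_B\}\big]\le\lambda(1-\xi)+\xi\int_\lambda^1\Big(\frac1F-1\Big).\tag{4}$$
By (1), $1/F(y)-1=v(\{i\in B:r_i>y\})$. So the last integral equals $\sum_{i\in B}v_i(r_i-\lambda)^+$. $\square$

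Next we show that the booking limits keep the plan within the inventory.

**Lemma 5 (Feasibility).** *For every product $i$, $\sum_t x_i^t\le c_i$.*

*Proof.* We drop the subscript $i$. For $w\in[0,r]$, let
$$G(w)=\sum_{t:\,u_t\ge w}(r-\lambda_t)x^t.$$
We claim that $G(w)\le\gamma c(r-w)$. Suppose that $G(w)>0$, and let $t$ be the last period with $x^t>0$ and $u_t\ge w$. Then $w\le u_t<r$. Since $0<x^t\le a^t(\lambda_t)$,
$$\frac{G(w)}{r-w}\le Q^t(w)\le Q^t(u_t)=Q^{t-1}(u_t)+\frac{r-\lambda_t}{r-u_t}\,x^t\le\gamma c.$$
This proves the claim.

The function $k(w)=1/(r-\Lambda(w))$ is continuous and increasing on $[0,r]$. Therefore
$$\begin{aligned}\sum_t x^t&=\sum_{t:\,x^t>0}(r-\lambda_t)x^t\,k(u_t)=k(0)G(0)+\int_0^rG\,dk\\&\le\gamma c\Big(k(0)\,r+\int_0^r(r-w)\,dk(w)\Big)=\gamma c\int_0^rk(w)\,dw.\end{aligned}$$
By (3), the last expression is at most $c$. $\square$

We now compare the plan with the omniscient seller. Let $\xi_t=\gamma-\lambda_t$. Step 2 ensures that $x_0^t\ge\xi_t$, with equality if $\lambda_t>0$. In particular,
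$$\lambda_t(1-\xi_t)=\lambda_t\sum_i x_i^t.\tag{5}$$

Call product $i$ *rationed* in period $t$ if $x_i^t<\xi_tv_i^t$. In that case $x_i^t=a_i^t(\lambda_t)$. Define
$$w_i=\min\big(\{r_i\}\cup\{u_t:\ i\text{ is rationed in period }t\}\big),$$
and
$$\beta_i^t=\frac{w_i-u_t}{r_i-u_t}\ \text{ if }w_i>u_t,\qquad\beta_i^t=0\ \text{ otherwise.}$$
These numbers depend only on the sequence of types. We bound the two terms of Lemma 1 in turn.

*The inventory term.* We claim that
$$\gamma c_i(r_i-w_i)\le\sum_t(1-\beta_i^t)(r_i-\lambda_t)x_i^t.\tag{6}$$
This is clear if $w_i=r_i$. Otherwise, $w_i=u_t$ for some period $t$ in which $i$ is rationed. The booking limit is met in that period, so $Q_i^T(w_i)\ge Q_i^t(u_t)\ge\gamma c_i$. Moreover, in every period $s$,
$$1-\beta_i^s=\frac{r_i-w_i}{r_i-\min\{w_i,u_s\}}.$$
So the right-hand side of (6) equals $(r_i-w_i)Q_i^T(w_i)$, which proves the claim.

*The customer term.* Fix $t$. Let $B$ be a random set, independent of $A_t$, that contains each $i$ with probability $\beta_i^t$. Let $W_i=r_i$ if $i\in B$ and $W_i=u_t$ otherwise. Then $\mathbb E[W_i]=\max\{w_i,u_t\}\ge w_i$. By convexity of the maximum,
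$$\mathbb E\Big[\max_{i\in A_t}w_i\Big]\le\mathbb E\big[\max\{u_t,R_B\}\big].$$
Every product with $\beta_i^t>0$ has $r_i\ge w_i>u_t$. Hence it has $r_i>\lambda_t$, and it is not rationed in period $t$, so $x_i^t=\xi_tv_i^t$. Applying Lemma 4 to each value of $B$ and using (5), we get
$$\gamma\,\mathbb E\Big[\max_{i\in A_t}w_i\Big]\le\lambda_t\sum_i x_i^t+\sum_i\beta_i^t(r_i-\lambda_t)x_i^t.\tag{7}$$

Sum (6) over products and (7) over periods. Lemma 1 then gives
$$\gamma\cdot\mathsf{OMN}\le\sum_t\sum_i r_ix_i^t.$$
Since $x_i^t\le\xi_tv_i^t\le x_0^tv_i^t$, the following lemma completes the proof of Theorem 1.

**Lemma 6 (From Plans to Sales).** *Suppose that $x_i^t\ge0$ depend only on the types, and that $x_0^t=1-\sum_i x_i^t>0$, $x_i^t\le x_0^tv_i^t$ and $\sum_t x_i^t\le c_i$. Then Step 4 earns at least $\big(1-\frac1{2\sqrt{c_{\min}}}\big)\sum_{t,i}r_ix_i^t$ in expectation.*

*Proof.* A product $i$ with $v_i^t>0$ belongs to $S(\tau)$ exactly when $\tau<x_i^t/v_i^t$. So the density in Step 4 integrates to $x_0^t+\sum_i x_i^t=1$. For the same reason, customer $t$'s favorite option in $S(\tau)$ is product $i$ with probability $x_i^t$.

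Let $N_i$ count the customers for whom this happens. Each of them buys $i$ if it is in stock, so the algorithm sells at least $\min\{N_i,c_i\}$ units. The variable $N_i$ is a sum of independent Bernoulli variables, with mean $\mu\le c_i$.

Apply the inequality $(y-d)^+\le y^2/(4d)$ with
$$y=N_i-\mu+\mu/\sqrt{c_i},\qquad d=c_i-\mu+\mu/\sqrt{c_i}\ge\sqrt{c_i}.$$
Since $\mathbb E[y^2]\le\mu+\mu^2/c_i\le2\mu$, we obtain $\mathbb E[(N_i-c_i)^+]\le\mu/(2\sqrt{c_i})$. $\square$

### 6.2 Proof of Theorem 2

Let $\bar\lambda=\Lambda(\rho)<\rho$. Fix a large integer $m$, and put $N=\lfloor m\rho/(\rho-\bar\lambda)\rfloor$. There are $N$ *scarce* products, each with revenue $\rho$ and inventory $c$. There are also two *ample* products, $a$ and $b$, with revenues $\rho$ and $1$. Their inventories exceed the number of customers.

Draw a uniformly random ordering $\sigma$ of the scarce products, and let $L_k=\{\sigma(1),\dots,\sigma(k)\}$. Customers arrive in phases $k=N,N-1,\dots,m+1$. For phase $k$, set
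$$\lambda_k=\rho(1-m/k)\le\bar\lambda,\qquad u_k=u(\lambda_k)\le\rho.$$
Let $p_k\le p_k'$ be the two values of $F_{\lambda_k}$ given in the proof of Lemma 3.

Phase $k$ has $\lceil c/p_k\rceil$ customers. They have weight $c$ on each product of $L_k$, weight zero on the other scarce products, and
$$v_a=\frac1{p_k}-\frac1{p_k'},\qquad v_b=\frac1{p_k'}-1.$$
A final phase has $mc$ customers, with weight $c$ on each product of $L_m$ and zero elsewhere.

By (1), the best acceptable ample revenue $R=R_{\{a,b\}}$ in phase $k$ has distribution function $F_{\lambda_k}$ on $[0,1)$. The two identities of Lemma 3 therefore read
$$v_a(\rho-\lambda_k)+v_b(1-\lambda_k)=\lambda_k,\qquad\mathbb E[R]+p_ku_k=\lambda_k/\gamma.\tag{8}$$

*The online seller.* The products in $L_m$ bring in at most $\rho mc$ in total. Consider the other revenue from a customer in phase $k$. Given the history and her choice, $L_m$ is a uniformly random $m$-subset of $L_k$. So a sale in $L_k$ contributes $\rho(1-m/k)=\lambda_k$ in expectation.

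By the first identity in (8), any assortment $S$ contributes
$$\frac{\lambda_k\,v(S\cap L_k)+\sum_{i\in S\cap\{a,b\}}r_iv_i}{1+v(S)}\le\lambda_k.$$
Averaged over $\sigma$, the revenue $\mathsf{Rev}$ of any online algorithm thus satisfies
$$\frac{\mathsf{Rev}}c\le\rho m+\sum_{k=m+1}^N\frac{\lambda_k}{p_k}+o(1)\qquad(c\to\infty).$$

*The omniscient seller.* In phase $k$, sell the best acceptable ample product if there is one. Otherwise sell $\sigma(k)$ if it is acceptable and in stock. The probability that $\sigma(k)$ is acceptable and no ample product is acceptable tends to $p_k$. So $(1-o(1))c$ units of $\sigma(k)$ are sold. The final phase sells $(1-o(1))mc$ units of $L_m$.

By the second identity in (8), for every $\sigma$,
$$\frac{\mathsf{OMN}}c\ge\rho m+\sum_{k=m+1}^N\Big(\rho-u_k+\frac{\lambda_k}{\gamma p_k}\Big)-o(1).$$

*Comparison.* The terms $\lambda_k/p_k$ cancel, which leaves
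$$\frac{\mathsf{Rev}-\gamma\,\mathsf{OMN}}{mc}\le\rho(1-\gamma)-\frac\gamma m\sum_{k=m+1}^N(\rho-u_k)+o(1).\tag{9}$$
Writing $\frac1{\rho-\Lambda(w)}=\frac1\rho+\int_0^{\Lambda(w)}\frac{d\lambda}{(\rho-\lambda)^2}$ and exchanging the order of integration gives
$$\frac{J(\gamma)}\gamma=1+\int_0^{\bar\lambda}\frac{\rho-u(\lambda)}{(\rho-\lambda)^2}\,d\lambda.\tag{10}$$
The quantity $\frac1m\sum_k(\rho-u_k)$ is a Riemann sum in the variable $k/m=\rho/(\rho-\lambda_k)$. As $m\to\infty$, it tends to $\rho$ times the integral in (10), that is, to $\rho(1/\gamma-1)$.

So the right-hand side of (9) tends to zero when $c\to\infty$ and then $m\to\infty$. Since $\mathsf{OMN}\ge(1-o(1))\rho mc$, some ordering $\sigma$ gives a ratio below $\gamma+\eta$. $\square$

## 7 Conclusion and Future Work

With logit customers, unconstrained assortments and large inventories, an algorithm that has no forecast and sees only the current type can secure more than 45% of the omniscient revenue. With equal revenues it can secure more than 58%. The exact fraction is $\Gamma(\rho)$, and an optimal algorithm controls each customer's purchase probability as well as the inventories.

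These are worst-case results, and we have not tested the algorithm on data. The optimal ratio for small inventories remains open. So does the optimal ratio when every customer leaves with probability bounded away from zero, a condition that our hard instances violate.

## A Proofs

**Proof of Lemma 2.** If $\lambda_0>0$, then $\sqrt{1-\lambda_0/\gamma}=1-\lambda_0$, and both formulas in (2) give $u(\lambda_0)=\lambda_0$. Also $u(0)=0$ and $u(\gamma)=1$.

We show that $u(\lambda)/\lambda$ is positive and nondecreasing. This is clear in the second case of (2), where also $u(\lambda)\ge\lambda$. In the first case, put $s=\sqrt{1-\lambda/\gamma}$. Expanding the square gives
$$\frac{u(\lambda)}\lambda=\frac{P(\lambda)}{\rho-\lambda},\qquad P=\frac1\gamma-\rho-\frac{2(1-\rho)}{\gamma(1+s)},\qquad P'=-\frac{1-\rho}{\gamma^2s(1+s)^2}.$$
Thus $P''\le0$. The derivative of $u(\lambda)/\lambda$ has the sign of $P+(\rho-\lambda)P'$. This expression is nonincreasing, because its derivative is $(\rho-\lambda)P''$. At $\lambda_0$ we have $1+s=1/\gamma$, so its value there is
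$$(\rho-\lambda_0)\Big(1-\frac{1-\rho}{1-\lambda_0}\Big)>0.$$
Hence $u(\lambda)/\lambda$ increases on $(0,\lambda_0]$, from $P(0)/\rho=(1-\gamma)/\gamma>0$ to $1$. This proves the claims about $u$, and it shows that $\Lambda(w)/w$ is nonincreasing.

Since $\rho>\lambda_0$, the second case of (2) gives
$$\frac{\Lambda(\rho)}\rho=q:=\frac\gamma{1-\gamma+\gamma\rho}<1.$$
So $\Lambda(r)<r$ for all $r\ge\rho$. The left-hand side of (3) equals $\gamma\int_0^1\frac{dy}{1-\Lambda(ry)/r}$, which is nonincreasing in $r$. This proves (3).

Identity (10) holds for every admissible $\gamma$, and it shows that $J$ is continuous. For $y\in[0,1]$ we have $qy\le\Lambda(\rho y)/\rho\le q$. Hence
$$\gamma\int_0^1\frac{dy}{1-qy}\le J(\gamma)\le\frac\gamma{1-q}.$$
So $J\to0$ as $\gamma\to0$. As $\gamma\to1/(2-\rho)$, we have $q\to1$ and $J\to\infty$. Therefore $J(\gamma)=1$ has a solution. $\square$

**Proof of Proposition 1.** (a) Fix integers $K,L,M\ge2$, and let $\theta=K/(K+2)$. Put $s_j=\frac2K\theta^j$ for $1\le j\le K$ and $s_{K+1}=\theta^K$. Then $\sum_{i>j}s_i=\theta^j$ for $0\le j\le K$.

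There are products $(l,j)$ for $1\le l\le L$ and $1\le j\le K+1$. Product $(l,j)$ has revenue $M^{l-L}$ and inventory $cs_jM^{L-l}$. We choose $c$ so that all inventories are multiples of $2K$.

Every customer has a *target* product of weight $H$, and unspecified weights are zero. Phase $j=1,\dots,K$ has two steps.

1. For each $l$, customers arrive with target $(l,j)$. Their number is $1/K$ of its initial inventory.
2. For each $l$ and each $i>j$, customers arrive with target $(l,i)$. Their number is $1/K$ of its initial inventory. They also have weight $M$ on $(l,j)$ and, if $l<L$, weight $1/M$ on $(l+1,j)$.

At the end, for each $l$, as many customers arrive with target $(l,K+1)$ as it had units initially.

Suppose that all customers so far have bought their targets. A customer in the first step has a target with positive index, so it is offered. Consider a customer in the second step of phase $j$. Her target has sold less than a fraction $j/K$ of its inventory, and her other products have sold exactly that fraction. So if her target has index $\pi>0$, the others have indices at most $\pi$ and $M\pi$. Every assortment without the target then has discounted revenue less than $\pi$, and adding the target improves it strictly. So the target is offered in this step too.

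As $H\to\infty$, with probability tending to one, every customer in the $K$ phases therefore buys her target. The last customers find their targets sold out. The revenue of Inventory-Balancing tends to
$$\frac{Lc}K\sum_{j=1}^K\theta^{j-1}=Lc\,(1-\theta^K)\frac{K+2}{2K}.$$

Now consider the omniscient seller. In the second step of phase $j$, the number of customers with targets in tier $l$ is $cs_jM^{L-l}/2$. This equals half the inventory of $(l,j)$, and $M$ times half the inventory of $(l+1,j)$.

Sell $(l+1,j)$ to such a customer if she accepts it, which has probability $1/(M+1)$. Otherwise sell $(l,j)$ if she accepts it; this case has probability at least $1-2/(M+1)$. Use at most half of each inventory in each of the two roles, and sell $(l,K+1)$ to the last customers.

As $c\to\infty$, the law of large numbers shows that at least a fraction $1-2/(M+1)-o(1)$ of every product with $l\ge2$ is sold. Each tier's inventory is worth $c$, so
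$$\mathsf{OMN}\ge\big(1-2/(M+1)-o(1)\big)(L-1)c.$$
Letting $K,L,M\to\infty$ proves the bound, since $\theta^K\to e^{-2}$.

(b) Let $\pi_i$ be the indices when customer $t$ arrives, and let $h_t$ be the largest discounted revenue of an assortment. Under MNL, $h_t=\sum_i v_i^t(\pi_i-h_t)^+$. Since $\Pr\{i\in A_t\}\le v_i^t$, conditionally on the past we have
$$\mathbb E\Big[\max_{i\in A_t}\pi_i\Big]\le h_t+\sum_i v_i^t(\pi_i-h_t)^+=2h_t.$$

Let $I_i$ be the final inventory and $y_i=I_i/c_i$. Apply Lemma 1 with $w_i=r_i\Psi(y_i)$, which is at most every earlier index of $i$. As in the analysis of GNR, $\mathbb E[\sum_t h_t]$ is the expected sum of the indices of the units sold. Hence
$$\mathsf{OMN}\le\mathbb E\sum_i r_i\Big[c_i\big(1-\Psi(y_i)\big)+2\sum_{k=I_i+1}^{c_i}\Psi(k/c_i)\Big].$$
The inner sum is at most $c_i\int_{y_i}^1\Psi+1-\Psi(y_i)$, and $1-\Psi(y_i)\le1-y_i$ by concavity. The chosen $\Psi$ satisfies
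$$1-\Psi(y)+2\int_y^1\Psi=\frac{2(1-y)}{1-e^{-2}}.$$
So the bracket is at most $(c_i-I_i)\big(\frac2{1-e^{-2}}+\frac2{c_i}\big)$, which proves the claim. $\square$

**Proof of Proposition 2.** Let $y_i^t$ be the probability that the omniscient seller assigns product $i$ to customer $t$. Then $\sum_t y_i^t\le c_i$, and by (1),
$$\sum_{i\in B}y_i^t\le\frac{v^t(B)}{1+v^t(B)}\qquad\text{for every }B.$$

For arbitrary revenues, the plan $x_i^t=y_i^t/2$ has $x_0^t\ge1/2$ and satisfies the hypotheses of Lemma 6. This gives the ratio $1/2$. The example in Section 3, repeated with ample inventories and $\rho\to0$, shows that it is tight.

For equal revenues, we drop the superscript $t$. Choose $x_0\in(0,1]$ with $x_0+\sum_i\min\{y_i,v_ix_0\}=1$, and put $x_i=\min\{y_i,v_ix_0\}$. With $W=v(\{i:y_i>x_i\})$,
$$\sum_i y_i-\sum_i x_i\le\frac W{1+W}-Wx_0\le(1-\sqrt{x_0})^2=\frac{1-\sqrt{x_0}}{1+\sqrt{x_0}}\sum_i x_i.$$
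If $x_0\ge1/4$, this gives $\sum_i x_i\ge\frac34\sum_i y_i$. Otherwise $\sum_i x_i>\frac34\ge\frac34\sum_i y_i$. Lemma 6 now gives the ratio $3/4$.

For tightness, take $T$ identical customers and two products with revenue one. The first has inventory $T/2$ and weight $T$. The second has inventory $T$ and weight $1$. The omniscient seller earns $(1-o(1))T$. For an online algorithm, half of the revenue from the first product is at most $T/4$. The remaining revenue is at most $1/2$ per customer in expectation, under any assortment. The total is at most $3T/4$. $\square$

**Proof of Proposition 3.** Fix a period $t$. For $\theta\in[0,1]^n$, form an assortment by including each product $i$ independently with probability $\theta_i$. Let $x_i(\theta)$ be the resulting purchase probabilities and $x_0(\theta)>0$ the no-purchase probability. Put $\lambda(\theta)=(\gamma-x_0(\theta))^+$.

The map that sends each $\theta_i$ to the projection onto $[0,1]$ of
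$$\theta_i+a_i^t(\lambda(\theta))-x_i(\theta)$$
is continuous. By Brouwer's theorem it has a fixed point $\theta$. Set $\lambda_t=\lambda(\theta)$ and $x_i^t=x_i(\theta)$. Draw the assortment according to $\theta$, and offer those of its products that are in stock.

Since $x_i(\theta)=0$ when $\theta_i=0$, the fixed point satisfies $x_i^t\le a_i^t(\lambda_t)$, with equality whenever $\theta_i<1$. Call $i$ rationed if $\theta_i<1$. As before, $x_0^t\ge\xi_t$ and (5) holds. The proofs of Lemma 5, of (4) and of (6) are unchanged. So is the comparison of planned and actual sales in Lemma 6.

It remains to prove (7). Let $B$ be a set of products that are not rationed, and let $B_y=\{i\in B:r_i>y\}$. Then $F(y)=\Pr\{R_B\le y\}=\phi_0(B_y)$. The drawn assortment always contains $B_y$, so Assumption 1 gives
$$\sum_{i\in B_y}x_i^t\ge x_0^t\Big(\frac1{F(y)}-1\Big)\ge\xi_t\Big(\frac1{F(y)}-1\Big).$$
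Integrating over $y\in[\lambda_t,1]$ bounds the last term of (4) by $\sum_{i\in B}(r_i-\lambda_t)^+x_i^t$. Averaging over $B$ as in Section 6.1 yields (7), and the guarantee follows. Optimality follows from Theorem 2, because MNL satisfies Assumption 1. $\square$
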